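\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\St}{St}\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{Sharp Tail Exponents for the Conditioning of\\ Almost-Global Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

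\begin{abstract}
Almost-global coordinates defined on all of $\R^d$ make optimization on a
compact $d$-manifold unconstrained, at the price of an ill-conditioned
Jacobian near the omitted set. We ask how small the ill-conditioned region
can be made by changing the chart. If the $k$th homotopy group is nonzero,
$1\le k<d$, then in every such chart the Jacobian condition number at a
uniformly random point has infinite moments of all orders above
$k(d-1)/(d-k)$. Our main result is that this exponent is sharp on the Stiefel
manifold $\St(n,p)$ for $3\le p<n$, with $k=n-p$: each smaller moment is
finite in some smooth chart with the same omitted set as the Cayley chart.
The known quartic bound for the Cayley chart certifies at most $k/4$.
The formula is also sharp for complex Stiefel manifolds with at least three
columns and for oblique manifolds with at least five. On real Grassmannians
and rotation groups of dimension at least two the exponent is one, and the
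mean condition number is infinite in every such chart.
\end{abstract}

\section{Introduction}
Let $\M$ be a compact matrix manifold of dimension $d$. A diffeomorphism
$G:\R^d\to\M\setminus\Sigma$, with $\Sigma$ closed and of volume zero,
replaces the problem
\begin{equation}\label{eq:P}
 \min_{x\in\M}f(x)\tag{P}
\end{equation}
by the unconstrained minimization of $h=f\circ G$. Tian, Hu, Yao, and
Li~\cite{THYL} run BFGS on $h$ and rebuild the chart when the coordinates
become large. The reason for restarting is the Jacobian $J_y$ of $G$, which
can multiply the condition number of the Hessian at a minimizer by
$\kappa_2(J_y)^2$. At coordinate radius $r$ they prove
\begin{equation}\label{eq:known}
 \kappa_2(J_y)\le(1+r^2)^2\ \ \text{(Stiefel, Cayley chart)},\qquad
 \kappa_2(J_y)\le1+r^2\ \ \text{(Grassmann, graph chart)}.
\end{equation}

How much of this deterioration could a better chart remove? The radius cannot
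be used to compare charts, since rescaling $y$ changes it at will. An
intrinsic measure is the fraction of $\M$ on which $\kappa_2(J_y)$ exceeds a
level $\rho$. This is the probability that a uniformly distributed minimizer
lies where the chart is worse than $\rho$. We study the fastest power law in
$\rho$ that this probability can obey, over all charts.

\subsection{Literature Review}
Conditioning estimates in manifold optimization usually concern a particular
map. Cayley coordinates on the Stiefel manifold are studied
in~\cite{MPT,KY}, and Kume and Yamada~\cite{KY} move the center to avoid the
omitted set. Lezcano-Casado~\cite{Lezcano} bounds derivatives of the
exponential map, and Jensen and Zimmermann~\cite{JZ} treat the Cayley and
polar-light retractions. Optimizing over all charts is classical in
cartography~\cite{Milnor}, for worst-case distortion on a given region.

The closest mathematical work concerns mappings of finite distortion, because
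an inverse chart collapses $\Sigma$ to the point at infinity. Following Hencl
and Mal\'y~\cite{HM}, Kangasniemi and Onninen~\cite[Theorem 1.1]{KO} show that
a nonconstant $W^{1,d}$ map of essentially bounded multiplicity, with outer
distortion in $L^a$ and $a\ge1/(d-1)$, has fibers of zero
$d/(a+1)$-dimensional measure. An inverse chart need not be $W^{1,d}$ across
$\Sigma$, but our lower bound adapts their logarithmic capacity argument, and
its exponent is the one their theorem suggests. The main new point is that
this exponent is attained in the limit.

The construction combines several known devices. These are the multiscale
sums of Assouad~\cite{Assouad}, randomized with the local lemma as by Naor and
Neiman~\cite{NN} (see~\cite{David} for another non-injective variant); the
immersed punctured torus used by Kirby~\cite{Kirby}; thick embeddings by
general position, as in Gromov and Guth~\cite{GG}; and the radial pushes of
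Federer and Fleming~\cite{FF}. Flexibility of homeomorphisms at exponents below
half the dimension also appears in~\cite{CHT}.

\subsection{Contribution}
Put $s_k=k(d-1)/(d-k)$. There are two results.
\begin{itemize}
\item If $\pi_k(\M)\ne0$ and $1\le k<d$, no almost-global chart on $\R^d$ has
a tail $O(\rho^{-s})$ with $s>s_k$. If $\M$ is not simply connected, the mean
condition number is infinite (Theorem~\ref{thm:lower}).
\item Every exponent $s<s_k$ is achieved if $\M$ is stably parallelizable,
$d\ge3k+3$, and some smooth chart on $\R^d$ omits an algebraic set of
codimension $k\ge2$ (Theorem~\ref{thm:upper}). Every $s<1$ is achieved whenever
a chart exists (Proposition~\ref{prop:small}). This gives the exact exponents
in Table~\ref{tab:exponents}. For $k\ge2$ they exceed the value $k$ that would
result from a condition number of order $1/\dist(\cdot,\Sigma)$.
\end{itemize}
The new charts are existence results. We do not propose them for computation,
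and we make no claim about iteration counts.

Section~\ref{sec:prelim} defines the exponent and checks the hypotheses for
the standard charts. Section~\ref{sec:main} proves both bounds, and
Section~\ref{sec:conc} lists what remains open. Two lemmas are proved in the
appendices.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\M$ is a closed connected smooth Riemannian manifold of dimension
$d\ge2$. For a local diffeomorphism $F$, let $\kappa_F(x)$ be the ratio of the
largest to the smallest singular value of $DF_x$. It is submultiplicative
under composition and unchanged by conformal changes of metric. The letters
$c,C$ denote positive constants that may change from line to line.

\subsection{The conditioning exponent}
\begin{definition}
An \emph{unconstrained chart} is a $C^2$ diffeomorphism
$G:\R^d\to\M\setminus\Sigma$, where $\Sigma$ is closed and has volume zero.
With $F=G^{-1}$, so that $\kappa_F(G(y))=\kappa_2(J_y)$, set
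\[
 \I_s(G)=\frac1{\vol\M}\int_{\M\setminus\Sigma}\kappa_F^s,\qquad
 s^*(\M)=\sup\{s>0:\I_s(G)<\infty\text{ for some such }G\}.
\]
\end{definition}
If $\I_s(G)<\infty$, then $\vol\{\kappa_F>\rho\}=O(\rho^{-s})$, and this tail
bound makes all smaller moments finite. Hence $s^*$ is also the supremum of
the achievable tail exponents. It does not depend on the metric.

These are the almost-global coordinates of~\cite[Definition 2.1]{THYL} with
domain $\R^d$. Some restriction on the domain is needed: a disjoint union of
tiny coordinate patches gives $\kappa_F\le1+\eps$ on any manifold.

\subsection{Coordinates for the matrix manifolds}\label{ssec:examples}
The construction starts from a chart with a small omitted set.
\begin{assumption}\label{ass}
The manifold $\M$ is stably parallelizable, and there is a smooth
diffeomorphism $F_0:\M\setminus\Sigma\to\R^d$ with $\Sigma$ closed. For
$0<t\le\rho$, the part of $\Sigma$ in any ball of radius $\rho$ can be covered
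by $C(\rho/t)^{d-k}$ balls of radius $t$.
\end{assumption}
The covering property holds for compact real algebraic sets of dimension at
most $d-k$~\cite[Chapter 5]{YC}. It gives
$\vol\{\dist(\cdot,\Sigma)<t\}\le Ct^k$, and therefore
\begin{equation}\label{eq:integrable}
 \int_\M\dist(x,\Sigma)^{-\beta}\,dx<\infty\qquad(\beta<k).
\end{equation}

\begin{proposition}[Standard charts]\label{prop:standard}
Assumption~\ref{ass} holds and $\pi_k(\M)\ne0$ for the real Stiefel manifold
with $k=n-p\ge1$, the complex Stiefel manifold with $k=2(n-p)+1$, and the
oblique manifold $(S^k)^q$ with $k\ge1$.
\end{proposition}
\begin{proof}
Each is a regular level set in a Euclidean space, hence stably parallelizable.
The homotopy groups are classical~\cite[\S25]{Steenrod}. The Cayley chart at
$X_0$ omits the algebraic set $\det(I+X_0^*X)=0$~\cite{MPT,THYL}. This set
consists of the $X$ with $Xv=-X_0v$ for some $v\ne0$. In the real case each
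line $\R v$ imposes $n-1$ conditions, and the lines form a family of dimension
$p-1$. In the complex case these numbers are $2n-1$ and $2p-2$. Thus the
codimension is at least $k$. Columnwise stereographic coordinates on $(S^k)^q$
omit $q$ copies of $(S^k)^{q-1}$.
\end{proof}

\begin{remark}[What the radius bounds certify]\label{rem:known}
In real Cayley coordinates $X+X_0=2(I-Y)^{-1}X_0$, with $Y$ skew and
$r=\norm Y_F$. Hence $\sigma_{\min}(X+X_0)\ge2(1+r^2)^{-1/2}$. The left side
is Lipschitz and vanishes on $\Sigma$, so $1+r^2\ge c\dist(X,\Sigma)^{-2}$.
The codimension of $\Sigma$ is exactly $k$, since otherwise a generic
$k$-sphere would miss it. The first bound in~\eqref{eq:known} therefore has an
infinite moment of order $k/4$. The same argument with the smallest principal
cosine shows that the second has an infinite moment of order $1/2$.
\end{remark}

\subsection{Two tools}
A \emph{formal immersion} between $d$-manifolds is a continuous map covered by
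a fiberwise isomorphism of tangent bundles. The \emph{immersion theorem} of
Smale, Hirsch, and Phillips says that, if the source has no compact component,
every formal immersion is homotopic to an immersion, and formally homotopic
immersions are joined by a path of immersions~\cite{Phillips}. Both statements
also hold for germs near a compact polyhedron of positive codimension,
relative to a subpolyhedron~\cite[\S7.2]{EM}.

The \emph{local lemma}~\cite[Chapter 5]{AS} concerns finitely many events
determined by independent variables. If each has probability at most $\pi_0$,
each shares variables with at most $\Delta$ others, and
$e\pi_0(\Delta+1)\le1$, then some outcome avoids them all.

\section{Lower bound and matching construction}\label{sec:main}
We first bound the exponent of an arbitrary chart. We then construct charts
that approach the bound and apply the results to matrix manifolds.

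\subsection{Obstructions for all charts}
\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $\pi_k(\M)\ne0$ with $1\le k<d$. Every unconstrained chart has
$\I_s(G)=\infty$ for all $s>s_k$. If $k=1$, this also holds for $s=s_1=1$.
\end{theorem}
\begin{proof}
Suppose $\I_s(G)<\infty$ and put $\beta=sd/(s+d-1)<d$. Then $\beta>k$ when
$s>s_k$, and $\beta=1$ when $s=1$. Let $u=\log\norm F$ and
$A_i=\{i<u<i+1\}$. Since $\norm{DF}^d\le\kappa_F^{d-1}|\det DF|$,
\[
 \norm{\nabla u}^\beta\le\kappa_F^{\beta(d-1)/d}
 \left(\frac{|\det DF|}{\norm F^d}\right)^{\beta/d}.
\]
By change of variables, the integral of $|\det DF|/\norm F^d$ over $A_i$ is the
area of $S^{d-1}$. As $\beta(d-1)/(d-\beta)=s$, H\"older's inequality gives
\[
 \int_{A_i}\norm{\nabla u}^\beta\le
 C\left(\int_{A_i}\kappa_F^s\right)^{1-\beta/d}\longrightarrow0.
\]
Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on
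$[1,\infty)$. Let $v_i=\chi(u-i)$, extended by $1$ on $\Sigma$. The set
$\{u\le i+1\}$ is compact, so $v_i\in C^1(\M)$. Since $\Sigma$ is null, the
last estimate shows that $v_i\to0$ in $W^{1,\beta}(\M)$.

Take a smooth map $\gamma:S^k\to\M$ that is not null-homotopic. Embed $\M$ in
a Euclidean space, with nearest-point projection $\Pi$, and put
$\gamma_z=\Pi(\gamma+z)$ for $z$ in a small ball. For each $\theta\in S^k$, the
submersion $z\mapsto\gamma_z(\theta)$ pushes Lebesgue measure to a density
bounded uniformly in $\theta$. Fubini's theorem gives
\[
 \int\norm{v_i\circ\gamma_z}_{W^{1,\beta}(S^k)}^\beta\,dz
 \le C\norm{v_i}_{W^{1,\beta}(\M)}^\beta\longrightarrow0.
\]
The space $W^{1,\beta}(S^k)$ embeds in $C^0(S^k)$ when $\beta>k$ and when
$\beta=k=1$. Thus $v_i\circ\gamma_z<1$ everywhere for some $i$ and $z$. Then
$\gamma_z$ lies in the contractible set $\M\setminus\Sigma$ and is homotopic
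to $\gamma$, a contradiction.
\end{proof}

A second obstruction shows that a matching construction needs a restriction on
the dimension. It uses the conformal exponents for differential forms, as
in~\cite{BH,KO}.
\begin{proposition}\label{prop:forms}
If $\M$ is oriented and $H^l(\M;\R)\ne0$ for some $1\le l\le d/2$, then
$\I_{d-l}(G)=\infty$ for every unconstrained chart.
\end{proposition}
\begin{proof}
Take closed forms $\omega,\eta$ of degrees $l,d-l$ with
$\int_\M\omega\wedge\eta=1$. Comparing singular values gives
\[
 |G^*\omega|^{d/l}\le C\kappa_2(J)^{d-l}|\det J|,\qquad
 |G^*\eta|^{d/(d-l)}\le C\kappa_2(J)^{l}|\det J|.
\]
If $\I_{d-l}(G)<\infty$, both left sides are integrable on $\R^d$. On the ball
of radius $2R$, the Poincar\'e inequality for forms~\cite{IL} gives
$G^*\omega=d\xi$ with $\norm\xi_{L^{d/l}}\le CR$. Let $\chi_R$ be a cutoff
supported in that ball, equal to $1$ for $\norm y\le R$, with gradient
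$O(1/R)$. By Stokes' theorem,
\[
 \left|\int\chi_R\,G^*(\omega\wedge\eta)\right|
 =\left|\int d\chi_R\wedge\xi\wedge G^*\eta\right|
 \le C\norm{G^*\eta}_{L^{d/(d-l)}(\{\norm y>R\})}.
\]
As $R\to\infty$, the left side tends to $1$ and the right side to $0$.
\end{proof}
For example, $s^*(S^k\times S^k)\le k<s_k$ when $k\ge2$. Likewise
$s^*(\St(n,2))\le n-1<s_{n-2}$ for even $n\ge6$.

\subsection{Charts that approach the bound}
\subsubsection{Moments of order below one}
\begin{proposition}\label{prop:small}
Given an unconstrained chart, $0<s<1$, and $\eps>0$, there is another with the
same omitted set and smoothness for which $\I_s<1+\eps$.
\end{proposition}
\begin{proof}
Let $F_0$ be the given inverse chart and $\eta>0$. Apply Vitali's theorem in
the shells $\{i<\norm{F_0}<i+1\}$. This gives a locally finite family of
disjoint closed geodesic balls whose normal coordinates have condition number
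at most $1+\eta$, and whose complement contributes less than $\eta$ to
$\int\kappa_{F_0}^s$.

Rescale one ball $B$ to $\{\norm z\le1\}$. Choose a diffeomorphism $A$
supported in its interior, fixing $0$, such that $D(F_0\circ A)(0)$ is
orthogonal. In these coordinates $\kappa_{F_0\circ A}\le1+\eta$ on some ball
$\norm z\le\lambda<1$. Let $V$ be a radial diffeomorphism equal to $\lambda z$
for $\norm z\le1-\tau$ and to $z$ near $\partial B$, with singular values
between $\lambda$ and $C/\tau$. Replace $F_0$ by $F_0\circ A\circ V$ on $B$.
The new condition number is at most $(1+\eta)^2$ for $\norm z\le1-\tau$. The
remaining rim contributes at most $C_B\tau^{1-s}$ to the integral. Choose
$\tau=\tau_B$ so that these contributions sum to less than $\eta$, and take
$\eta$ small.
\end{proof}

\subsubsection{Higher moments}
\begin{theorem}[Matching construction]\label{thm:upper}
Let Assumption~\ref{ass} hold with $k\ge2$ and $d\ge3k+3$. For every $0<s<s_k$
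there is a $C^\infty$ unconstrained chart with omitted set $\Sigma$ and
$\I_s(G)<\infty$.
\end{theorem}
The exponent comes from a packing count. At distance $t$ from $\Sigma$ there
are $O(t^{-(d-k)})$ cubes of side $t$. In logarithmic polar coordinates on
$\R^d$, we would like to send each to a rod of length $1$ and width $t^\alpha$,
at condition number $t^{-\alpha}$. There is room for the rods when
$\alpha(d-1)>d-k$. We realize this arrangement near a low-dimensional
skeleton, extend it without any estimate, and then squeeze the uncontrolled
part into a set of negligible cost.

Fix $s<s_k$, and choose $\alpha$ and $j$ with
\begin{equation}\label{eq:parameters}
 \frac{d-k}{d-1}<\alpha<\min\Bigl\{1,\frac ks\Bigr\},\qquad j=\lceil s\rceil.
\end{equation}
Since $(d-3)(d-k)-2k(d-1)=d(d-3k-3)+5k>0$, we have $s<(d-3)/2$, and so
\begin{equation}\label{eq:dimension}
 2j+2\le d.
\end{equation}

\paragraph{Flat coordinates near $\Sigma$.}
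Write $\M^\circ=\M\setminus\Sigma$ and fix $o\in\M^\circ$. The manifold
$\M\setminus\{o\}$ is stably parallelizable and has the homotopy type of a
complex of dimension less than $d$, so it is parallelizable. The immersion
theorem gives an immersion $\iota:\M\setminus\{o\}\to\R^d$. Finiteness of
$\I_s$ does not depend on the metric, so we use one that is induced by $\iota$
near $\Sigma$. After scaling, $\iota$ maps $B(x,10)$ isometrically onto a
Euclidean ball whenever $\dist(x,\Sigma)\le10$. Fix a smooth function $t$ on
$\M^\circ$ with
\[
 \tfrac14\dist(\cdot,\Sigma)\le t\le\dist(\cdot,\Sigma),\qquad
 \norm{\nabla t}\le1.
\]
The first lemma, proved in Appendix~\ref{app:holder}, positions the rods.
\begin{lemma}[Positions of bounded multiplicity]\label{lem:holder}
There is a bounded smooth map $\phi:\M^\circ\to\R^{d-1}$ with
$\norm{D\phi}\le Ct^{\alpha-1}$ and the following property. For each
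$0<\ell\le4$ and each ball $B\subset\R^{d-1}$ of radius $\ell^\alpha$, the set
$\{t\le\ell\}\cap\phi^{-1}(B)$ can be covered by $C$ balls of radius $\ell$.
\end{lemma}

\paragraph{The skeleton.}
Let $L$ be a large power of two. Lift dyadic cubes through $\iota$, and take
the maximal ones whose side satisfies $\ell(Q)\le\min_Qt/L$. Keep those that
meet $\{t\le2\}$. These Whitney cubes satisfy $t/(4L)\le\ell(Q)\le t/L$ on $Q$,
and touching cubes differ in size by a factor of at most two. Triangulate
them by coning faces from their centers in order of increasing dimension,
using the smaller faces where two sizes meet. The simplices in $Q$ have
vertices in $\frac14\ell(Q)\Z^d$, and only finitely many stars occur up to
translation and scaling.

Let $K_i$ be the $i$-skeleton of the union of the $d$-simplices that meet
$\{t\le1\}$, and put $K=K_j$. We use the complete metric $\hat g=(L/t)^2g$ on
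$\M^\circ$, in which all simplices have size comparable to one. On a
$\hat g$-ball of radius one, $\log t$ varies by at most $2/L$. The open
$\delta$-neighborhood of a set in this metric is denoted by $N_\delta(\cdot)$.

\begin{lemma}[Embedding near the skeleton]\label{lem:embed}
For large $L$ there are $\delta>0$ and a smooth embedding
$H:N_\delta(K)\to\R^d$ such that
\[
 \kappa_H\le Ct^{-\alpha},\qquad c/t\le\norm H\le C/t,
\]
and $DH\,(DF_0)^{-1}:K\to\mathrm{GL}(d)$ is null-homotopic.
\end{lemma}
\begin{proof}
\emph{Step 1: a bounded immersion.}
Write $\log_2(1/t)=l+\tau$ with $l\in\Z$ and $0\le\tau<1$, and put
$z(x)=2^lL\,\iota(x)\in\mathbb T^d=\R^d/\Z^d$. Let $P\subset\mathbb T^d$ be the
image of all simplices of dimension at most $j$ and diameter at most
$4\sqrt d$ with vertices in $\frac1{64}\Z^d$. This compact polyhedron does not
depend on $L$. For small $\delta_0$ and $x\in N_{\delta_0}(K)$, the point
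$z(x)$ is within $C\delta_0$ of $P$.

Choose $z_0\notin P\cup2P$ and set $W=\{z:z\ne z_0,\ 2z\ne z_0\}\supset P$.
The immersion theorem gives an immersion
$\Psi_0:\mathbb T^d\setminus\{z_0\}\to\R^d$ whose differential is homotopic to
$I$. On $W$, the map $\Psi_1(z)=\Psi_0(2z)$ has the same property. Hence the
two are joined by a smooth path of immersions $\Psi_\tau:W\to\R^d$, which we
take constant near both ends. Define
\[
 \psi(x)=\Psi_\tau(z(x)),\qquad T(x)=2^{-\tau}D\Psi_\tau(z(x)).
\]
Both match smoothly where $l$ jumps, by the choice of $\Psi_1$. Fix $\delta_0$
so that $z(N_{\delta_0}(K))$ lies in a compact subset of $W$ independent of
$L$. On $N_{\delta_0}(K)$, the quantities $\psi$, $T$, $T^{-1}$, and the
$\hat g$-derivative of $T$ are then bounded independently of $L$.

Put $\Lambda=\operatorname{diag}(1,t^\alpha I_{d-1})$ and
\[
 E_0=(\log(1/t),\phi),\qquad E_1=E_0+\Lambda\psi,
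\]
with values in $\R\times\R^{d-1}$. In the $\hat g$-orthonormal frame given by
$\iota$, the bounds on $\nabla t$ and $D\phi$ yield
$\Lambda^{-1}DE_1=T+O(1/L)$.

Give the target the metric $\hat h=du^2+e^{2\alpha u}\norm{d\omega}^2$.
Consider any smooth $E$ on $N_{\delta_0}(K)$ with
\begin{equation}\label{eq:close}
 \norm{\Lambda^{-1}(E-E_1)}\le1,\qquad\norm{\Lambda^{-1}DE-T}\le\eps_0.
\end{equation}
The point $E(x)$ is at bounded $\hat h$-distance from $E_0(x)$, and the
$\hat h$-norm there is comparable to $\norm{\Lambda(x)^{-1}\,\cdot\,}$. Near
$x_0\in K$, the derivative of $\Lambda(x_0)^{-1}E$ is close to the constant
matrix $T(x_0)$. Thus, for small fixed $\eps_0$ and $\rho$, every such $E$ is
uniformly bi-Lipschitz from $\hat g$ to $\hat h$ on the balls of radius $\rho$
centered on $K$. Fix $L$ so that $\norm{\Lambda^{-1}DE_1-T}\le\eps_0/2$. From
now on constants may depend on $L$.

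\emph{Step 2: injectivity.}
Subdivide $K$ a fixed number of times into simplices $\sigma_\nu$ of diameter
at most $\rho/10$. Take smooth functions $0\le b_\nu\le1$ with uniformly bounded
$\hat g$-gradients, equal to $1$ on $\sigma_\nu$ and supported in
$N_{\rho/10}(\sigma_\nu)$. Set
\[
 E=E_1+\Lambda\sum_\nu b_\nu\zeta_\nu,
\]
where the $\zeta_\nu$ are independent and uniform in a fixed closed ball of
$\R^d$. The ball is so small that~\eqref{eq:close} holds for all outcomes.

For $0<\theta<1$ and each pair with
$\dist_{\hat g}(\sigma_\nu,\sigma_{\nu'})\ge\rho/5$, consider the event
\begin{equation}\label{eq:bad}
 \dist_{\hat h}\bigl(E(\sigma_\nu),E(\sigma_{\nu'})\bigr)<\theta.
\end{equation}
Each simplex has a $\theta$-net of $C\theta^{-j}$ points. For net points
$x\in\sigma_\nu$ and $x'\in\sigma_{\nu'}$, the variable $\zeta_\nu$ translates
$E(x)$ by $\Lambda(x)\zeta_\nu$ and does not affect $E(x')$. Their images are
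therefore within $C\theta$ with probability at most $C\theta^d$. So
\eqref{eq:bad} has probability at most $C\theta^{d-2j}$.

On the $E_0$-preimage of an $\hat h$-ball of bounded radius, $t$ is comparable
to some $\ell$ and $\phi$ lies in a ball of radius $C\ell^\alpha$. By
Lemma~\ref{lem:holder}, this preimage meets a bounded number of simplices.
Hence, for each $\nu$, the event~\eqref{eq:bad} is possible for only a bounded
number of $\nu'$. It follows that each possible event shares variables with a
bounded number of others, uniformly in $\theta$.

For small $\theta$, the local lemma shows that any finite family of these
events can be avoided. They are open subsets of a compact product space, so
all can be avoided at once. Fix such an outcome. Points near distant simplices
are separated because~\eqref{eq:bad} fails. The other pairs are separated by
the local bi-Lipschitz bound. Thus $E$ embeds $N_\delta(K)$ for some
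$\delta>0$.

\emph{Step 3: the map $H$.}
Let $\Theta(u,\omega)=e^uS(\omega)$, where $S:\R^{d-1}\to S^{d-1}$ is inverse
stereographic projection. This is an embedding, with bounded condition number
when $\omega$ is bounded. Put $H=\Theta\circ E$. The two estimates follow
from~\eqref{eq:close} and $\kappa_2(\Lambda)\le Ct^{-\alpha}$.

The factors $D\Theta\circ E$, $\Lambda$, and $L/t$ in $DH$ are null-homotopic,
and $\Lambda^{-1}DE$ is homotopic to $T$. It remains to consider
$T\,D\iota\,(DF_0)^{-1}$. This field is defined and continuous on
$\M^\circ\setminus Z$, where $Z=\{o\}\cup\{x:z(x)\notin W\}$ is countable and
misses $K$. Since $j+1<d$, the cone over $F_0(K)$ from a generic point of
$\R^d$ misses $F_0(Z)$. This cone provides the null-homotopy.
\end{proof}

The next lemma is proved in Appendix~\ref{app:extension}. It gives no estimate
away from $K$.
\begin{lemma}[Extension]\label{lem:extend}
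For $H$ as in Lemma~\ref{lem:embed}, there are $\delta'>0$ and a smooth
diffeomorphism $F:\M^\circ\to\R^d$ with $F=H$ on $N_{\delta'}(K)$.
\end{lemma}

Integrability can now be spread from $K$ to all of $\M^\circ$, one dimension
at a time.
\begin{lemma}[Raising the skeleton]\label{lem:push}
Let $s+1\le i\le d$. Suppose a smooth diffeomorphism $F:\M^\circ\to\R^d$ has
$\int_{N_\delta(K_{i-1})}\kappa_F^s<\infty$ for some $\delta>0$, the integral
being taken in the volume of $g$. Then there are $\delta'>0$ and a smooth
diffeomorphism $V$ of $\M^\circ$ with
$\int_{N_{\delta'}(K_i)}\kappa_{F\circ V}^s<\infty$.
\end{lemma}
\begin{proof}
Rescale each $i$-simplex $\sigma$ of $K_i$ to unit size. Smoothly embed the
ball $\{z\in\R^i:\norm z\le3\}$ in its interior so that
$\sigma\setminus\{\norm z<1\}\subset N_{\delta/2}(K_{i-1})$. With $w$ the
normal coordinates, let $D_\sigma=\{\norm z\le3,\ \norm w\le2\eta\}$. There are
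finitely many shapes, so these coordinates can be chosen uniformly
bi-Lipschitz. For a small common $\eta$, the boxes are disjoint, each stays a
fixed distance from the other $i$-simplices, and
\[
 D_\sigma\cap\{\norm z\ge1\}\subset N_\delta(K_{i-1}).
\]
For $\delta'$ much smaller than $\eta$, the set $N_{\delta'}(K_i)$ meets
$D_\sigma$ only where $\norm w\le\eta$. Outside the boxes it lies in
$N_\delta(K_{i-1})$.

Given $0<\eps\le\frac12$, round the corners of the piecewise linear function
through $(0,0)$, $(\frac32\eps,\frac32)$, $(2,2)$, and $(3,3)$. We obtain a
smooth $\varphi$ that equals $r/\eps$ on $[0,\eps]$, equals $r$ near $3$, and
satisfies
\[
 \mu(r):=\varphi(r)/r\ge1,\qquad\tfrac14\le\varphi'\le2\mu.
\]
For $\norm w\le\eta$ put $V(z,w)=(\mu(\norm z)z,w)$. For
$\eta\le\norm w\le2\eta$, use a cutoff in $w$ to interpolate convexly between
the profiles $\varphi(r)$ and $r$. Let $V$ be the identity outside the boxes.
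This is a smooth diffeomorphism for any choice of $\eps=\eps_\sigma$.

Where $\norm w\le\eta$, the singular values of $DV$ in box coordinates are
$\varphi'$, $\mu$ with multiplicity $i-1$, and $1$ with multiplicity $d-i$.
Since $s\le i-1$,
\[
 \kappa_V^s\le C\mu^{i-1}\le C\det DV.
\]
Changing variables gives
\[
 \int_{\{\eps\le\norm z\le3,\ \norm w\le\eta\}}\kappa_{F\circ V}^s
 \le C\int_{D_\sigma\cap\{\norm z\ge1\}}\kappa_F^s,
\]
with $C$ independent of $\sigma$ and $\eps$. The right sides have a finite sum.
The remaining part $\{\norm z\le\eps,\ \norm w\le\eta\}$ contributes at most
$C_\sigma\eps^{i-s}$, because $\kappa_F$ is bounded on the compact set
$D_\sigma$. Choose the $\eps_\sigma$ so that these terms also have a finite sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:embed} and~\ref{lem:extend} give a diffeomorphism
$F:\M^\circ\to\R^d$ with $\kappa_F\le Ct^{-\alpha}$ on $N_{\delta'}(K_j)$.
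As $\alpha s<k$, \eqref{eq:integrable} shows that $\kappa_F^s$ is integrable
there. Apply Lemma~\ref{lem:push} for $i=j+1,\dots,d$. The resulting
diffeomorphism has an integrable $\kappa^s$ on $K_d\supset\{0<t\le1\}$. The set
$\{t\ge1\}$ is compact. Its inverse is therefore the required chart.
\end{proof}

\subsection{Exponents of the matrix manifolds}
\begin{corollary}\label{cor:table}
The manifolds in Table~\ref{tab:exponents} have the stated values of $s^*$.
When $k=1$, the infimum of $\I_s$ over all unconstrained charts is $1$ for
$0<s<1$ and is infinite for $s\ge1$.
\end{corollary}
\begin{table}[ht]\centering\small
\caption{Optimal tail exponents of the Jacobian condition number.}
\label{tab:exponents}
\begin{tabular}{llll}\toprule
Geometry & $k$ & $d$ & $s^*$\\\midrule
Real or generalized Stiefel, $3\le p<n$ & $n-p$ & $pk+p(p-1)/2$ & $k(d-1)/(d-k)$\\
Complex Stiefel, $3\le p\le n$ & $2(n-p)+1$ & $pk+p(p-1)$ & $k(d-1)/(d-k)$\\
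Oblique $(S^k)^q$, $q\ge5$ & $k$ & $kq$ & $(kq-1)/(q-1)$\\
Real Grassmann, $d\ge2$ & $1$ & $p(n-p)$ & $1$\\
$\SO(n)^q$, $n\ge3$, $q\ge1$ & $1$ & $qn(n-1)/2$ & $1$\\\bottomrule
\end{tabular}
\end{table}
\begin{proof}
If $k=1$, the manifold is not simply connected and has a Cayley, stereographic,
or graph chart. Apply Theorem~\ref{thm:lower} and
Proposition~\ref{prop:small}. If $k\ge2$, the restrictions in the table give
$d\ge3k+3$. Apply Proposition~\ref{prop:standard} and
Theorems~\ref{thm:lower} and~\ref{thm:upper}. A generalized Stiefel manifold is
diffeomorphic to the ordinary one.
\end{proof}
For instance, $s^*(\St(10,3))=161/17\approx9.47$, whereas
\eqref{eq:known} certifies at most $1.75$ by Remark~\ref{rem:known}.

\begin{remark}[The pullback Hessian]
Fix a chart, and let a random instance of~\eqref{eq:P} have a uniformly
distributed minimizer $x^\star$. Suppose $\Hess f(x^\star)$ is positive definite
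with condition number at most a constant $\bar\kappa$. At $y=F(x^\star)$ we
have $\nabla^2h=J_y^\top\Hess f\,J_y$ in an orthonormal frame, so
\[
 \kappa_2(J_y)^2/\bar\kappa\le\kappa_2(\nabla^2h(y))\le\bar\kappa\,\kappa_2(J_y)^2.
\]
The optimal tail exponent for the pullback Hessian is thus $s^*/2$. In the last
two rows of Table~\ref{tab:exponents}, even $\sqrt{\kappa_2(\nabla^2h)}$ has
infinite mean in every fixed unconstrained chart.
\end{remark}

\section{Conclusion}\label{sec:conc}
For the manifolds in Table~\ref{tab:exponents}, the best tail exponent of chart
conditioning depends only on the dimension and the degree of the first nonzero
homotopy group. On real Stiefel manifolds with $3\le p\le n-2$ it is more than
four times what the quartic radius bound certifies. On real Grassmannians of
dimension at least two, no unconstrained chart has a finite mean condition
number. We have not decided whether the moment of order exactly $s_k$ can be
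finite when $k\ge2$. We also leave open the general exponent for $\St(n,2)$,
for products of two to four spheres, and for complex Grassmannians.
Proposition~\ref{prop:forms} shows that the formula fails in some of these
cases.

\appendix
\section{Proof of the multiplicity bound}\label{app:holder}
\begin{proof}[Proof of Lemma~\ref{lem:holder}]
Put $a=d-k$ and $D=d-1$, so that $\alpha D>a$ by~\eqref{eq:parameters}. We
first define $\phi$ on $\Sigma$. For $l\ge0$, let $X_l$ be a maximal
$2^{-l}$-separated subset of $\Sigma$. For $v\in X_l$, let
\[
 \chi_{l,v}(x)=\min\{1,(2-2^l\dist(x,v))_+\},\qquad
 \phi=\sum_{l\ge0}2^{-\alpha l}\sum_{v\in X_l}\xi_{l,v}\chi_{l,v},
\]
with coefficients $\xi_{l,v}\in[0,1]^D$. Write $\phi_l$ for the sum of the
levels up to $l$. The bumps of one level have bounded overlap, and
$0<\alpha<1$. Hence, for all choices of coefficients, $\phi$ and the $\phi_l$
are uniformly $\alpha$-H\"older and
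$\norm{\phi-\phi_l}\le C2^{-\alpha l}$.

Let $b$ be a large integer and $m=b^2$. Until $b$ is fixed, constants do not
depend on it. We arrange the following for $l=0,b,2b,\dots$:
\begin{quote}
$(*_l)$ Each cube of the grid of side $2^{-\alpha l}$ in $\R^D$ contains
$\phi_l(v)$ for at most $m$ points $v\in X_l$.
\end{quote}
This holds for $l=0$ once $m\ge|X_0|$. Assume $(*_l)$, put $l'=l+b$, and choose
the coefficients of levels $l+1,\dots,l'$ independently and uniformly.

Fix a grid cube $Q$ of side $2^{-\alpha l'}$. Let $N_Q$ count the
$v\in X_{l'}$ with $\phi_{l'}(v)\in Q$, and call $v$ a candidate if this happens
for some outcome. The nearest point of $X_l$ to a candidate is mapped by
$\phi_l$ within $C2^{-\alpha l}$ of $Q$. By $(*_l)$ and Assumption~\ref{ass},
there are at most $Cm2^{ab}$ candidates.

For distinct candidates $v_1,\dots,v_q$, put
\[
 \rho_i=\min\{2^{-l},\dist(v_i,v_1),\dots,\dist(v_i,v_{i-1})\}.
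\]
Whenever $\rho_i\ge8\cdot2^{-l'}$, choose $l_i\in(l,l']$ with
$\rho_i/8<2^{-l_i}\le\rho_i/4$, and a bump of level $l_i$ that equals $1$ at
$v_i$. It vanishes at $v_1,\dots,v_{i-1}$, so the chosen bumps are distinct.
Condition on all other coefficients. For these indices, the values
$\phi_{l'}(v_i)$ form a block triangular affine function of the chosen
coefficients, with diagonal blocks $2^{-\alpha l_i}I_D$. Therefore
\[
 \Pr\bigl[\phi_{l'}(v_i)\in Q\text{ for all }i\bigr]
 \le\prod_{i=1}^q\bigl(8\cdot2^{-l'}/\rho_i\bigr)^{\alpha D},
\]
where the factors for the other indices may be included because they exceed
one.

Fix $v_1,\dots,v_{i-1}$ and sum the $i$th factor over $v_i$. The terms with
$\rho_i=2^{-l}$ contribute at most $Cm2^{(a-\alpha D)b}$. Summing over dyadic
annuli and using $\alpha D>a$, each earlier point contributes at most $C$. For
large $b$ the total is at most $C_1i$. Summing successively over
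$v_q,\dots,v_1$ gives $\mathbb E\binom{N_Q}q\le C_1^q$. It follows that
\[
 \mathbb E\Bigl(1+\frac1{2C_1}\Bigr)^{N_Q}\le2,\qquad
 \Pr[N_Q>m]\le2e^{-cb^2}.
\]
Only finitely many cubes have candidates. If two of the events $N_Q>m$ share a
coefficient, their cubes are within $C2^{-\alpha l}$ of each other. Each event
thus shares variables with at most $C2^{\alpha Db}$ others. For $b$ large,
independently of $l$, the local lemma gives $(*_{l'})$.

Now fix $b$. By $(*_l)$ and the H\"older bounds, the preimage in $\Sigma$ of a
ball of radius $\ell^\alpha$ can be covered by $C$ balls of radius $\ell$.
Extend $\phi$ by Whitney's formula $\sum_i\vartheta_i\phi(x_i)$. Here
$\{\vartheta_i\}$ is a smooth partition of unity on $\M^\circ$ at scale $t$,
with bounded overlap and $\norm{\nabla\vartheta_i}\le C/t$, and $x_i\in\Sigma$
is nearest to the support of $\vartheta_i$. Then
$\norm{D\phi}\le Ct^{\alpha-1}$. Also
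$\norm{\phi(x)-\phi(\bar x)}\le Ct(x)^\alpha$ for any nearest point
$\bar x\in\Sigma$, which transfers the covering bound to $\{t\le\ell\}$.
\end{proof}

\section{Proof of the extension lemma}\label{app:extension}
Since $K$ is not compact, we reduce the problem to compactly supported
isotopies with disjoint supports. For general position and isotopy extension
in the compact case, see~\cite[Chapters 3 and 8]{Hirsch}.
\begin{proof}[Proof of Lemma~\ref{lem:extend}]
\emph{Step 1: a proper formal homotopy.}
Identify $\M^\circ$ with $\R^d$ through $F_0$. Then $K$ is a closed polyhedron,
and $H|_K$ is proper and nowhere zero. After composing $F_0$ with a translation
and possibly a reflection, $0\notin K$ and $DH|_K$ is homotopic to $I$.

As $j<d-1$, the maps $x/\norm x$ and $H/\norm H$ from $K$ to $S^{d-1}$ are
homotopic. Interpolating the norms linearly gives a homotopy $H_\lambda$ from
the inclusion to $H$. It is proper, because
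$\norm{H_\lambda(x)}\ge\min\{\norm x,\norm{H(x)}\}$. With a homotopy
$A_\lambda$ from $I$ to $DH$, we obtain a path $(H_\lambda,A_\lambda)$ of formal
immersions near $K$.

By properness we can write $K$ as a union of finite subcomplexes
$P_0,P_1,\dots$, taken between rapidly increasing radii, with the following
property. The track of $P_l$ under $H_\lambda$ lies in an open annulus $S_l$,
the annuli tend to infinity, and $\overline S_l\cap\overline S_{l'}=\emptyset$
for $|l-l'|\ge2$.

\emph{Step 2: an intermediate embedding.}
Choose a continuous $\mu:K\to[0,1]$ equal to $0$ near every $P_{4l}$ and to $1$
near every $P_{4l+2}$. The formal immersion
$(H_{\mu(x)}(x),A_{\mu(x)}(x))$ is an actual immersion near the even pieces.
Apply the relative immersion theorem on each odd piece $P_l$, with target
$S_l$. This gives an immersion $H'$ near $K$, with $H'(P_l)\subset S_l$ for all
$l$, which is the identity near $P_{4l}$ and equals $H$ near $P_{4l+2}$. It is
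injective on the union of the even pieces. Since $2j<d$, a small perturbation
away from those pieces makes it injective on $K$.

\emph{Step 3: two rounds of isotopies.}
On $P_{4l}\cup\dots\cup P_{4l+4}$, the identity and $H'$ are formally homotopic
relative to the two end pieces. The moving part of the homotopy stays in
\[
 O_l=S_{4l+1}\cup S_{4l+2}\cup S_{4l+3}.
\]
The relative immersion theorem gives a path of immersions with the same
properties. By~\eqref{eq:dimension} we have $2j+1<d$, so general position makes
every member of the path injective on this compact polyhedron, and hence on a
neighborhood of it. Isotopy extension gives a diffeomorphism compactly
supported in $O_l$ that agrees with $H'$ near the three middle pieces and is
the identity near the rest of $K$.

The sets $O_l$ are disjoint and locally finite. These diffeomorphisms therefore
combine into a diffeomorphism $\Phi_1$ of $\R^d$ equal to $H'$ near $K$. The
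same argument with indices shifted by two gives $\Phi_2$ with
$\Phi_2\circ H'=H$ near $K$. Thus $\Phi=\Phi_2\circ\Phi_1$ equals $H$ on an open
set $U\supset K$.

\emph{Step 4: a neighborhood of uniform thickness.}
Let $\nu$ be affine on the simplices of the barycentric subdivision of the
Whitney triangulation, with value $0$ at the vertices in $K$ and $1$ at all
others. There are finitely many local shapes, so small values of $\nu$ are
comparable to $\dist_{\hat g}(\cdot,K)$.

Each point with $0<\nu<1$ lies on a unique segment, within its simplex, from
the face $\{\nu=1\}$ to the face $\{\nu=0\}$. These segments define a
continuous $\hat g$-bounded vector field along which $\nu$ decreases at unit
rate. A uniformly close smooth field $\xi$ satisfies $d\nu(\xi)\le-\frac12$ on
every $d$-simplex. Its forward trajectory from $x$ has length at most
$C\nu(x)$. Hence there is a neighborhood $U'$ of $K$ whose forward
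trajectories stay in $U$.

Fix $0<\eta<\frac14$ with $\{\nu\le2\eta\}\subset N_{\delta/2}(K)$. Multiply
$\xi$ by a smooth cutoff that equals $1$ on $\{\nu\le\eta\}\setminus U'$ and
vanishes near $K$ and outside $\{\nu<2\eta\}$. The resulting field is bounded
in a complete metric, so its time-one map $V$ is a diffeomorphism. This map is
the identity outside $N_{\delta/2}(K)$. It sends $\{\nu\le\eta\}$, which
contains some $N_{\delta'}(K)$, into $U$.

The bound $\norm H\ge c/t$ shows that $H(\overline{N_{\delta/2}(K)})$ is closed
in $\R^d$. So $H\circ V\circ H^{-1}$ extends by the identity to a diffeomorphism
$\widetilde V$ of $\R^d$. The map $F=\widetilde V^{-1}\circ\Phi\circ V$ equals
$H$ on $N_{\delta'}(K)$.
\end{proof}

\end{document}
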